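# Top-eigenvector approximation in few passes: a polylogarithmic ratio and a nearly matching lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $n\times n$ positive semidefinite matrix with largest eigenvalue $\lambda_1$. We seek a unit vector $\hat u$ with a large ratio $R(\hat u)=\hat u^TA\hat u/\lambda_1$, using few passes and little memory. Tzeng et al. (2022) proved that randomized SVD with $q$ iterations and $O(nd)$ space attains $R(\hat u)=\Omega((d/n)^{1/(2q+1)})$, and asked for the limit over all algorithms. For a covariance matrix whose data vectors arrive in arbitrary order, we attain $R(\hat u)=\Omega(1/\ln^2 n)$ in one pass and near-linear space, with no assumption on the spectrum. We also prove that every algorithm with a fixed number of passes and $n^{2-\varepsilon}$ bits is limited to $O(\ln\ln n/\ln^2 n)$. The optimal ratio is therefore determined up to a factor $\ln\ln n$. If $A$ itself is read row by row, one pass gives $\Omega(1/\ln n)$.

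## 1 INTRODUCTION

Many spectral algorithms need only a direction in which a quadratic form is large. For a symmetric matrix $A$ with largest eigenvalue $\lambda_1>0$, the quality of such a direction is
$$R(\hat u)=\lambda_1^{-1}\,\frac{\hat u^TA\hat u}{\hat u^T\hat u}.$$
When the input does not fit in memory, the question is how large $R(\hat u)$ can be made after reading it a few times.

Tzeng et al. (2022) answered this for the randomized SVD (RSVD) of Halko et al. (2011). For positive semidefinite (p.s.d.) $A$, their main theorem gives $R(\hat u)=(\Omega(d/n))^{1/(2q+1)}$ with probability $1-e^{-\Omega(d)}$, using $q$ iterations and $O(nd)$ space. They showed that this is tight for RSVD. For fixed $q$ and near-linear space, the ratio is polynomially small. They left open what an arbitrary algorithm can achieve with a fixed number of passes and $O(n)$ space.

We show that the polynomial loss can be avoided. Our main setting is PCA, where $A=\sum_tx_tx_t^T$ and each pass reads the vectors $x_t$ in a worst-case order. In the table, $D=\ln(3n/d)$ and $\varepsilon>0$ is fixed. The entries involving $D$ assume $d\ge\ln n\,\ln\ln n$ and $q\le D$.

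| | Input | Passes | Space | $R(\hat u)$ |
|---|---|---|---|---|
| Tzeng et al. | products with $A$ | $q+1$ | $O(nd)$ | $\Omega((d/n)^{1/(2q+1)})$ |
| Theorem 1 | data vectors | $q$ | $O(nd)$ | $\Omega(q/D^2)$ |
| Theorem 1 | data vectors | $1$ | $O(n)$ | $\Omega(n^{-\varepsilon})$ |
| Theorem 2 (all algorithms) | data vectors | $O(1)$ | $n^{2-\varepsilon}$ bits | $O(\ln\ln n/\ln^2n)$ |
| Theorem 3 | rows of $A$ | $q$ | $O(nd)$ | $\Omega(\sqrt q/D)$ |

The algorithm is Oja's iteration with a random *complex* step size. Once an iterate has tripled in norm, its displacement is a good vector. The logarithm of the growth is subharmonic in the step size, which forces growth on a set of step sizes of appreciable area.

The lower bound hides a symmetric spike behind antisymmetric noise. The spike accumulates along the stream and the noise does not, yet an algorithm that moves only forward cannot separate them.

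RSVD needs only products with $A$. Our algorithm uses the fact that a pass presents the input one vector, or one row, at a time.

## 2 RELATED WORK

The additive bound $R(\hat u)\ge1-O(\ln n/q)$ for RSVD (Musco and Musco, 2015) is informative only after $\Omega(\ln n)$ passes. The lower bounds of Simchowitz et al. (2018) concern matrix–vector queries, so they do not cover general streaming algorithms.

The closest work on worst-case streams is by Price and Xun (2024). They show that the method of Oja (1982) approximates the top eigenvector in one pass if $\lambda_1/\lambda_2\ge C\ln n\ln T$, where $T$ is the stream length. Kacham and Woodruff (2024) reduce this to $C\ln^2n$. Theorem 1 needs no gap, and it recovers the latter threshold (Remark 1).

Price and Xun also prove that mergeable summaries of near-linear size need a gap $\tilde\Omega(\sqrt n)$. For general algorithms, their lower bound excludes only high accuracy, namely squared sine error $O((\lambda_2/\lambda_1)^2)$. Theorem 2 excludes any constant correlation, even at a gap of order $\ln n/\ln\ln n$ (Remark 2).

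Gap-free guarantees are known for i.i.d. updates; see Gu et al. (2026). For online PCA, Buzaglo et al. (2026) obtain nearly optimal regret from Oja's method with a random step size. Their analysis passes to complex step sizes and uses Jensen's formula, so they precede us in combining those two ideas. Regret is an additive measure of a changing sequence of predictions, whereas $R$ is a multiplicative measure of one vector.

Several other tools are borrowed:

- Complex interpolation for products of matrix exponentials is used by Sutter et al. (2017).
- The area argument in Lemma 3 follows Domar (1957).
- Our preprocessing is Frequent Directions (Ghashami et al., 2016).
- The lower bound follows the pattern of the van Trees inequality (Gill and Levit, 1995) combined with Fisher-information bounds for short messages (Hadar et al., 2019; Barnes et al., 2020).
- The contrast between the kernels $1/(i-j)$ and $1/|i-j|$ is classical in the study of triangular truncation; see Kahan (1973).

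## 3 PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. The eigenvalues of $A$ are $\lambda_1\ge\lambda_2\ge\cdots$, and $u_1$ is a top unit eigenvector.

Until Section 5, the input is a sequence $x_1,\dots,x_T\in\mathbb R^n$, fixed in advance, and $A=\sum_tx_tx_t^T\neq0$. Upper bounds count stored numbers. Appendix C treats finite precision.

**Definition 1.** A *certificate* is a pair $(\hat u,\rho)$, with $\hat u$ a real unit vector, such that $\rho\,\hat u\hat u^T\preceq A$. We call $\rho$ its value.

A certificate satisfies $R(\hat u)\ge\rho/\lambda_1$. A top eigenpair of any p.s.d. matrix $B\preceq A$ is a certificate.

**Lemma 1.** *Let $v\in\mathbb C^n$ be a unit vector, and let $U$ be a uniformly random real $n\times b$ matrix with orthonormal columns. Then $\|U^Tv\|^2\ge b/(2n)$ with probability at least $1/12$.*

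*Proof.* The variable equals $\sum_l(\langle U_l,\operatorname{Re}v\rangle^2+\langle U_l,\operatorname{Im}v\rangle^2)$ and has mean $b/n$. Each square has second moment at most three times its squared mean. By Minkowski's inequality, so does the sum. Apply the Paley–Zygmund inequality. ∎

## 4 OJA'S METHOD WITH COMPLEX STEPS

The parameters are the number of passes $q$, a block width $b\in\{1,\dots,n\}$, a failure probability $\delta\le1/2$, and an integer $r$ with $1\le r\le\ln(3n/b)$. Put
$$L=\ln(3n/b),\qquad J=L/r,\qquad\Lambda=2q+L.$$

**Items.** Each pass converts the vectors into matrices called *items*. Start with $C=0$, kept in factored form. On reading $x$, add $xx^T$ to $C$. If $C$ now has rank $b$, let $H$ be $\lambda_b(C)$ times the projector onto the range of $C$. Emit the item $H$ and subtract it from $C$.

Every pass emits the same items. Each item is p.s.d. with $\operatorname{tr}H=b\|H\|$, and $A$ equals the final $C$ plus the sum of the items. For $b=1$, the items are the nonzero matrices $x_tx_t^T$.

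**Probes.** For $\Theta>0$, let $\mathcal D(\Theta)$ be the law of
$$z=\frac{3\Lambda}{\Theta}\,e^{x+iy},\qquad(x,y)\text{ uniform on }|x|\le J,\ \ |y|\le\frac\pi2-\frac1{48r}.$$
A *probe* holds a step size $z\sim\mathcal D(\Theta)$ and two $n\times b$ matrices $U,V$. Initially $U=V$ is drawn as in Lemma 1, independently of $z$. To *open an epoch* is to discard all probes, draw $\lceil1000\,r\ln(r/\delta)\rceil$ independent new ones, and set a counter $s$ to $0$.

> **Algorithm 1: ComplexOja**
>
> 1. At the first item $H$, record its top eigenpair, set $\Theta=\|H\|$, and open an epoch.
> 2. For each item $H$ of each of the $q$ passes:
>    - (a) Set $V\leftarrow e^{zH}V$ in every probe, and set $s\leftarrow s+\|H\|$.
>    - (b) A probe *fires* if $\|V\|\ge3$. In that case let $w=(V-U)c$, where $c$ is a top right unit singular vector of $V$. Record the longer of $\operatorname{Re}w$ and $\operatorname{Im}w$, normalized, with value $\frac12\operatorname{Re}(1/z)$.
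>    - (c) If a probe fired or $s\ge(n/b)\Theta$, set $\Theta\leftarrow e^J\Theta$, open an epoch, and return to (a) with the same $H$.
> 3. At the end of each pass, record the top eigenpair of $C$. In every probe, orthonormalize the columns of $V$ and set $U\leftarrow V$.
> 4. Return the recorded pair of largest value.

Only the best recorded pair is stored. Since $H=\|H\|\Pi$ for a projector $\Pi$ of rank $b$, we have $e^{zH}=I+(e^{z\|H\|}-1)\Pi$. Each probe therefore needs $O(nb)$ numbers.

### 4.1 Analysis of ComplexOja

For p.s.d. matrices $H_1,\dots,H_t$, write $\Phi(z)=e^{zH_t}\cdots e^{zH_1}$. If $\operatorname{Re}z=0$, every factor is unitary. If $\operatorname{Re}z\ge0$, no factor shortens any vector.

The first lemma is a complex, gap-free form of the principle that growth implies correctness (Price and Xun, 2024, Lemma 2.1).

**Lemma 2.** *Suppose $\sum_jH_j\preceq A$ and $\operatorname{Re}z>0$. Let $v_0\in\mathbb C^n$ be a unit vector such that $v_1=\Phi(z)v_0$ has norm at least $3$. Let $\hat u$ be the longer of the real and imaginary parts of $w=v_1-v_0$, normalized. Then $(\hat u,\frac12\operatorname{Re}(1/z))$ is a certificate.*

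*Proof.* Let $H(s)=H_{\lceil s\rceil}$, and let $v$ solve $v'=zH(s)v$ on $[0,t]$ with $v(0)=v_0$. Then
$$w=z\int Hv\,ds,\qquad\|v_1\|^2-1=2\operatorname{Re}z\int v^*Hv\,ds.\tag{1}$$
For real $y$, the Cauchy–Schwarz inequality gives
$$|y^Tw|^2\le|z|^2\,y^TAy\int v^*Hv\,ds=y^TAy\cdot\frac{\|v_1\|^2-1}{2\operatorname{Re}(1/z)}.$$
Since $\|v_1\|\ge3$, we have $\|v_1\|^2-1\le2(\|v_1\|-1)^2\le2\|w\|^2$. Also $|y^Tw|^2\ge\frac12\|w\|^2(y^T\hat u)^2$. The claim follows. ∎

The second lemma shows that a random step size often produces growth.

**Lemma 3.** *Suppose $\operatorname{tr}H_j=b\|H_j\|$ for all $j$, and $\lambda_1(\sum_jH_j)\ge\Theta$. For $z\sim\mathcal D(\Theta)$, we have $\|\Phi(z)\|>e^\Lambda$ with probability at least $1/(80r)$.*

*Proof.* Deleting final factors and scaling down the last remaining $H_j$ cannot increase $\|\Phi(z)\|$. So we may assume $\lambda_1(\sum_jH_j)=\Theta$. Taking traces gives $\sum_j\|H_j\|\le(n/b)\Theta$.

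The function $f(z)=\ln\|\Phi(z)\|$ is continuous and subharmonic, and
$$0\le f(z)\le(n/b)\,\Theta\operatorname{Re}z\qquad\text{for }\operatorname{Re}z\ge0.\tag{2}$$

*One large value.* Let $\eta=3\Lambda/\Theta$, and let $M$ be the maximum of $f$ on the arc $|z|=\eta$, $\operatorname{Re}z\ge0$. In the half-disc, this arc has harmonic measure $\frac4\pi\arctan(x/\eta)$ at a real point $x$. Since $f$ vanishes on the imaginary axis, $f(x)\le4Mx/(\pi\eta)$.

For a top unit eigenvector $u$ of $\sum_jH_j$, we have $f(x)\ge\ln(u^T\Phi(x)u)=\Theta x+O(x^2)$. Letting $x\downarrow0$ gives $M\ge\pi\Theta\eta/4>2\Lambda$.

*Large area.* Define $F(\zeta)=f(e^\zeta)$ for $|\operatorname{Im}\zeta|\le\pi/2$, and $F=0$ elsewhere. By (2), $F$ is continuous and subharmonic on $\mathbb C$. Choose $\zeta_0$ with $\operatorname{Re}\zeta_0=\ln\eta$ and $F(\zeta_0)\ge2\Lambda$. On the disc $|\zeta-\zeta_0|\le J$, (2) gives $F\le\Lambda e^{L+J}\le\Lambda e^{2L}$.

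For $k\ge1$, let $t_k$ be the smaller of $J$ and the distance from $\zeta_0$ to $\{F\ge2^k\Lambda\}$. Then $t_1=0$, and $t_k=J$ once $2^k>e^{2L}$. So the increments $\Delta_k=t_{k+1}-t_k$ sum to $J$, and at most $3L$ of them are nonzero.

If $\Delta_k>0$, choose $\zeta_k$ at distance $t_k$ from $\zeta_0$ with $F(\zeta_k)\ge2^k\Lambda$. On the open disc of radius $\Delta_k$ about $\zeta_k$, we have $F<2^{k+1}\Lambda$. By the sub-mean-value inequality, $F>2^{k-1}\Lambda$ on at least a third of that disc. Hence the set
$$\{\zeta:\ |\zeta-\zeta_0|\le J,\ \ 2^{k-1}\Lambda<F(\zeta)<2^{k+1}\Lambda\}$$
has area at least $\Delta_k^2$. No point lies in more than two of these sets, so their union has area at least
$$\frac12\sum_k\Delta_k^2\ge\frac{J^2}{6L}=\frac J{6r}.$$

On this union $F>\Lambda$, and it lies in the rectangle $|\operatorname{Re}\zeta-\ln\eta|\le J$, $|\operatorname{Im}\zeta|\le\pi/2$. The margins that $\mathcal D(\Theta)$ omits have total area $J/(12r)$. The probability is therefore at least $\frac{J/(12r)}{2\pi J}\ge\frac1{80r}$. ∎

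### 4.2 Positive semidefinite matrices

**Theorem 1.** *ComplexOja makes $q$ passes, stores $O(nbr\ln(r/\delta))$ numbers, and always returns a certificate $(\hat u,\rho)$. With probability at least $1-\delta$,*
$$R(\hat u)\ \ge\ \frac\rho{\lambda_1}\ \ge\ \frac{q\,e^{-2L/r}}{3000\,r\,(2q+L)},\qquad L=\ln\frac{3n}b.$$

*Proof.* At all times, $U$ has orthonormal columns and $V=\Phi(z)U$ for a run of items from a single pass. By Lemma 2, every recorded pair is a certificate. A probe that fires records a value of at least
$$\frac{\Theta e^{-J}}{6\Lambda}\sin\frac1{48r}\ \ge\ \frac{\Theta e^{-J}}{300\,r\Lambda}.\tag{3}$$
Values never exceed $\lambda_1$, so neither condition in step 2(c) can hold once $\Theta$ is large enough. Thus the algorithm terminates.

Call an epoch *bad* if, after some execution of step 2(b), the items fed to it have a sum with top eigenvalue at least $\Theta$ and none of its probes has fired. We claim that, given the past, an epoch is bad with probability at most $\delta/r$.

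Let $\Phi$ be the product over the shortest run of items that starts with the epoch and whose sum has top eigenvalue at least $\Theta$. If there is no such run, the epoch is not bad. The run is determined before the probes are drawn. Apply Lemma 3, and then apply Lemma 1 to a top right singular vector of $\Phi(z)$. With probability at least $1/(960r)$, a probe with initial matrix $U_0$ satisfies
$$\|\Phi(z)U_0\|\ge e^\Lambda\sqrt{b/(2n)}\ge2\cdot3^q.\tag{4}$$
The run meets at most $q$ passes. A probe that does not fire grows by a factor less than $3$ in each of them, so it has $\|\Phi(z)U_0\|<3^q$. Independence of the probes proves the claim.

If an epoch ends and is not bad, one of its probes has fired. Indeed, $s\ge(n/b)\Theta$ means that its items have total trace at least $n\Theta$, so their sum has top eigenvalue at least $\Theta$.

Let $\lambda'$ be the top eigenvalue of the sum of the items of one pass. If $\lambda'<\lambda_1/2$, step 3 records a value of at least $\lambda_1/2$. So assume $\lambda'\ge\lambda_1/2$. Epoch $j$ uses $\Theta_j=e^{jJ}\Theta_0$. If $\Theta_0>q\lambda'/5$, step 1 records a value of at least $\lambda_1/10$.

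Otherwise, let $j^*$ be the largest index with $\Theta_{j^*}\le q\lambda'/5$. With probability at least $1-\delta$, no epoch $j$ with $j^*-r<j\le j^*$ is bad. Assume this.

Assign each item of the $q$ passes to the last epoch to which it is fed. That item does not end that epoch. Hence the sum of the items assigned to epoch $j$ has top eigenvalue

- less than $\Theta_j$ if $j^*-r<j\le j^*$, because the epoch is not bad;
- less than $(n/b)\Theta_j\le\Theta_{j+r}$ for every $j$, because of the counter $s$.

Since $e^J\ge2$, the sum of all items assigned to epochs $j\le j^*$ has top eigenvalue at most $4\Theta_{j^*}<q\lambda'$. Some item is therefore assigned to a later epoch. So epoch $j^*$ ends, and one of its probes fires. Substituting $\Theta_{j^*}>e^{-J}q\lambda_1/10$ in (3) completes the proof. ∎

**Corollary 1.** *Each of the following is achieved with probability at least $0.99$.*

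*(a) For $\ln n\,\ln\ln n\le d\le n$ and $q\le D=\ln(3n/d)$: ratio $\Omega(q/D^2)$ in $q$ passes and $O(nd)$ space.*

*(b) For fixed $\varepsilon>0$: ratio $\Omega(n^{-\varepsilon})$ in one pass and $O(n)$ space.*

*Proof.* For (a), take $b=\lceil d/(D\ln(3D))\rceil$ and $r=\lfloor L\rfloor$. Then $L=O(D)$ and $L/r\le2$. For (b), take $b=1$ and $r=\lceil3/\varepsilon\rceil$, with $n$ large. ∎

A further factor $O(\ln(1/\delta))$ in space raises the probability to $1-\delta$. The RSVD guarantee decays exponentially in $D/q$, so (a) is stronger until $q$ is of order $D/\ln D$. With many more passes, RSVD is preferable.

**Remark 1.** Testing $\rho\hat u\hat u^T\preceq A$ on the component of $\hat u$ orthogonal to $u_1$ gives $1-\langle\hat u,u_1\rangle^2\le\lambda_2/\rho$. One pass therefore approximates $u_1$ whenever $\lambda_1/\lambda_2\ge C\ln^2n$.

We next show that both logarithms are necessary, up to a doubly logarithmic factor. An *$S$-bit algorithm* updates an $S$-bit state by an arbitrary measurable function of the state, the current vector, the time, and a free random seed. Its output is a function of the final state and the seed.

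**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $S\ge1$, $L=\ln(n^2/S)\ge C$, and $1\le q\le cL/\ln L$. There is a distribution on streams of at most $n$ vectors in $\mathbb R^n$ on which every $q$-pass $S$-bit algorithm has*
$$R(\hat u)\le C\,\frac{q^2\ln L}{L^2}$$
*with probability at least $1-e^{-cL}$.*

The proof is in Appendix A. Combined with Theorem 1 and Appendix C, it gives the following.

**Corollary 2.** *Fix $q$ and $\varepsilon>0$, and let $n\ln^3n\le S\le n^{2-\varepsilon}$. Consider streams of polynomial length with $O(\ln n)$-bit entries. The best ratio that a $q$-pass $S$-bit algorithm can guarantee with probability $2/3$ is $\Omega(1/\ln^2n)$ and $O(\ln\ln n/\ln^2n)$.*

**Remark 2.** In this regime, the hard streams have $\lambda_1/\lambda_2=\Omega(\ln n/\ln\ln n)$; see Appendix A.5. Since $\langle\hat u,u_1\rangle^2\le R(\hat u)$, a gap of that order does not suffice for constant correlation with $u_1$.

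## 5 EXTENSION: MATRICES READ ROW BY ROW

Suppose now that a pass presents the rows of a symmetric matrix $A$, in any fixed order.

**Theorem 3.** *Let $A$ be p.s.d., and run ComplexOja on its rows. With probability at least $1-\delta$, the ratio $R(\hat u)$ is at least the square root of the bound in Theorem 1. In the setting of Corollary 1(a),*
$$R(\hat u)=\Omega\!\left(\frac{\sqrt q}{\ln(3n/d)}\right).$$

*Proof.* The outer products of the rows sum to $A^2$. Theorem 1 gives $\rho\hat u\hat u^T\preceq A^2$, with the stated lower bound on $\rho/\lambda_1^2$. The square root is operator monotone, so $\sqrt\rho\,\hat u\hat u^T\preceq A$. ∎

## 6 CONCLUSION

For covariance streams and a fixed number of passes, the best ratio is $\ln^{-2}n$ up to a factor $\ln\ln n$. This holds for every memory size from near-linear to $n^{2-\varepsilon}$.

Three gaps remain. Our bounds differ by a factor of order $q\ln\ln n$. With strictly $O(n)$ numbers, we obtain $n^{-\varepsilon}$ rather than a polylogarithmic ratio. Finally, Theorem 2 does not cover the row-by-row model of Section 5.

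## A Proof of Theorem 2

The notation here is independent of that of Algorithm 1.

### A.1 The hard distribution

Let $c_1$ be a small absolute constant. Assume that $L$ is large and $q\le c_1L/\ln L$. Set
$$\tau=\frac{c_1L}q,\quad P=\lceil e^\tau\rceil,\quad K=\Big\lceil\frac\tau{\ln L}\Big\rceil,\quad N=KP,\quad m=\Big\lfloor\frac nN\Big\rfloor,\quad k=\big\lceil\sqrt{(q+1)S}\,\big\rceil.$$
Write $x\lesssim y$ for $x\le e^{O(\tau)}y$, with an implied constant independent of $c_1$. Since $\tau\ge\ln L$, we have $q,N,n/m\lesssim1$ and $k/m\lesssim e^{-L/2}$. For small $c_1$, also $k\le m$ and $m\ge e^{L/4}$.

Let $\Psi$ be the $P\times P$ matrix with zero diagonal and off-diagonal entries $1/|t-t'|$. Let $\ell$ be its top eigenvalue and $v$ a corresponding unit eigenvector. We use three facts:

- The average and largest row sums show that $\ell$ is of order $\ln P$, hence of order $\tau$.
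- $\Psi\succeq-2I$, because its Toeplitz symbol is $-2\ln|2\sin(x/2)|\ge-2\ln2$.
- The matrix with zero diagonal and entries $1/(t-t')$ has norm at most $\pi$, by Hilbert's inequality.

The hidden parameter $\theta$ consists of the following independent objects, for $1\le g\le K$ and $1\le f<g$:

- a vector $a_g\sim\mathcal N(0,I_m)$;
- an antisymmetric $m\times m$ matrix $Y_g$ with independent $\mathcal N(0,1/m)$ entries above the diagonal;
- an $m\times m$ matrix $W_{gf}$ with independent $\mathcal N(0,1/m)$ entries.

There are $N$ *players* $(g,t)$, with $1\le g\le K$ and $1\le t\le P$, ordered lexicographically. We write $g(j)$ for the first coordinate of player $j$. Let $G_c(\theta)$ be the symmetric matrix with $N\times N$ blocks of size $m$, diagonal blocks $cI$, and lower blocks
$$G_{(g,t),(g,t')}=\frac1{t-t'}\Big(Y_g+\frac{a_ga_g^T}{2m}\Big)\qquad(t>t'),$$
$$G_{(g,t),(f,t')}=v_tv_{t'}\Big(\frac{W_{gf}}K+\frac{\ell\,a_ga_f^T}{2m}\Big)\qquad(g>f).$$

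Let $\varrho(\theta)$ be the maximum of all $\|a_g\|/\sqrt m$, $\|Y_g\|$ and $\|W_{gf}\|$. Define the cutoff $\chi=\min\{1,(5-\varrho)_+\}$. With $\mathbf a=(v\otimes a_g)_{g\le K}$,
$$G_c=cI+\Xi+\frac1{2m}\bigoplus_g(\Psi-\ell vv^T)\otimes a_ga_g^T+\frac\ell{2m}\mathbf a\mathbf a^T,\tag{5}$$
where $\Xi$ collects the terms in $Y$ and $W$. On the support of $\chi$, we have $\|\Xi\|\le5\pi+5<21$. There the third term is $\succeq-25I$ and has norm $O(\ell)$. Hence
$$G_c\succeq(c-46)I+\frac\ell{2m}\mathbf a\mathbf a^T.\tag{6}$$

Let $\sigma^2=1/(q+1)$. For $0\le p\le q+1$, the *level-$p$ input* is an $Nm\times n$ matrix $X$ whose columns, given $\theta$, are independent $\mathcal N(0,G_{50+p\sigma^2}(\theta))$. Outside the support of $\chi$, let $X$ be any fixed nonzero matrix. Player $j$ holds the $j$th block $X_j\in\mathbb R^{m\times n}$.

The hard stream lists the rows of the level-$(q+1)$ input in order, so $A=X^TX$.

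### A.2 Protocols

In each round of a *protocol*, the players in order each post $S$ bits. A message depends on the player's input, its private randomness, and all earlier messages. Set $\omega_0=0$, and for $1\le p\le q+1$ let
$$\omega_p=\sup\ \mathbb E\big[\chi^2\|Ma_{g(j)}\|^2\big].$$
The supremum is over protocols on the level-$p$ input, players $j$, and orthogonal projectors $M$ of rank at most $k$ that $j$ can compute at its turn in round $p$. Note that $\omega_p\le25m$.

**Lemma 4.** *For $1\le p\le q+1$, we have $\omega_p\lesssim\omega_{p-1}+k$.*

Sections A.3 and A.4 prove this lemma. Fix a protocol, a player $j^*$, and its projector $M$ in round $p$. Put $g^*=g(j^*)$ and $\omega=\mathbb E[\chi^2\|Ma_{g^*}\|^2]$.

On the support of $\chi$, write $X=X'+\sigma Z$. Here $X'$ is the level-$(p-1)$ input and $Z$ is an independent standard Gaussian matrix with blocks $Z_j$.

Condition on $\theta$, $X'$, and all private randomness. Each message then constrains only the block of its sender. So, given any initial part of the transcript, the $Z_j$ are independent. Each has the standard Gaussian law $\gamma$ conditioned on the set $F$ of values consistent with that player's messages.

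The quantity $\ln(1/\gamma(F))$ is the sum, over these messages, of $\ln(1/\Pr[\text{message}\mid\text{past}])$. Each term has expectation at most $S\ln2$. Therefore
$$\mathbb E[\ln(1/\gamma(F))\mid\theta]\le(q+1)S\le k^2.\tag{7}$$

Let $\mathcal F$ be generated by $\theta$, $X'$, the private randomness, $Z_{j^*}$, and the messages before the turn of $j^*$ in round $p$. Then $M$ is $\mathcal F$-measurable. With $\mu_j=\mathbb E[Z_j\mid\mathcal F]$,
$$\mathbb E[Z_iZ_j^T\mid\mathcal F]=\mu_i\mu_j^T\qquad(i\ne j).\tag{8}$$

### A.3 Integration by parts

**A family of derivatives.** Let $\Gamma=K\ell/2$. For $\xi\in\mathbb R^m$, let $D_{g,\xi}$ be differentiation in $\theta$ along the vector field
$$\dot a_g=\xi,\qquad\dot Y_g=-\frac{\xi a_g^T-a_g\xi^T}{2m},\qquad\dot W_{gf}=-\frac\Gamma m\,\xi a_f^T\quad(f<g),$$
with all other coordinates fixed. The field has zero divergence. The derivative of the log-density of $\theta$ along it is $-\xi^T\beta_g$, where
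$$\beta_g=a_g-\tfrac12Y_ga_g-\Gamma\sum_{f<g}W_{gf}a_f.$$
Thus, for every compactly supported Lipschitz function $\varphi(\theta)$,
$$\mathbb E[\varphi\,\xi^T\beta_g]=\mathbb E[D_{g,\xi}\varphi].\tag{9}$$

Direct substitution shows that, for players $j>i$,
$$D_{g,\xi}G_{ji}=\begin{cases}\kappa_{ji}\,a_{g(j)}\xi^T/m&\text{if }g(i)=g,\\0&\text{otherwise.}\end{cases}$$
Here $\kappa_{ji}$ is $1/(t-t')$ or $v_tv_{t'}\ell/2$, so $|\kappa_{ji}|\le\ell$. The diagonal blocks do not change. The field was chosen so that the hidden vector always appears on the side of the later player.

A small change $\Delta$ in the column covariance of $X$ can be realized by keeping the law of $X'$ and giving the columns of $Z$ covariance $I+\Delta/\sigma^2$. When $\operatorname{tr}\Delta=0$, the first-order change in the log-density of $Z$ is $\operatorname{tr}(Z^T\Delta Z)/(2\sigma^2)$. Also, $\mathbb E[M\mid\theta]$ is a smooth function of the covariance, since $M$ is bounded and the covariance is positive definite. Consequently,
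$$D_{g,\xi}\,\mathbb E[M\mid\theta]=\mathbb E[M\,\xi^Ts_g\mid\theta],\qquad s_g=\frac1{\sigma^2m}\sum_{i:\,g(i)=g}\ \sum_{j>i}\kappa_{ji}Z_iZ_j^Ta_{g(j)}.\tag{10}$$

**Test functions.** Let $B_g=(\alpha I+Y_g/2)^{-1}$ with $\alpha\in[1/2,1]$. Antisymmetry gives $\|B_g\|\le2$ and $\operatorname{tr}B_g>0$. By the intermediate value theorem, we can choose $\alpha$ so that
$$1-\alpha=\frac{\mathbb E\operatorname{tr}B_g}{4m}.\tag{11}$$
The function $\operatorname{tr}B_g$ is $O(1)$-Lipschitz in the standardized entries of $Y_g$. The Gaussian Poincaré inequality gives $\operatorname{Var}(\operatorname{tr}B_g)=O(1)$.

For $g=K,K-1,\dots,1$, define
$$y_g=\mathbf 1_{g=g^*}Ma_{g^*}+\Gamma\sum_{g'>g}W_{g'g}^Th_{g'},\qquad h_g=B_gy_g.$$
On the support of $\chi$, induction gives
$$\sum_g\|h_g\|\le2(1+10\Gamma)^K\|Ma_{g^*}\|\lesssim\|Ma_{g^*}\|,\tag{12}$$
because $\Gamma=O(L^2)$ and $K\le2\tau/\ln L$.

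We have $h_g^T(\alpha I-Y_g/2)a_g=y_g^Ta_g$. Summing over $g$, the terms in $W$ cancel, and
$$\sum_gh_g^T\beta_g=\|Ma_{g^*}\|^2+(1-\alpha)\sum_gh_g^Ta_g.\tag{13}$$

With $M$ held fixed,
$$D_{g,\xi}y_g=\mathbf 1_{g=g^*}M\xi,\qquad D_{g,\xi}B_g=\frac1{4m}B_g(\xi a_g^T-a_g\xi^T)B_g.$$
So, for the standard basis $e_1,\dots,e_m$,
$$\sum_le_l^TD_{g,e_l}h_g=\mathbf 1_{g=g^*}\operatorname{tr}(B_gM)+\frac{(\operatorname{tr}B_g)\,h_g^Ta_g-h_g^TB_ga_g}{4m}.\tag{14}$$

**The identity.** Apply (9) with $\xi=e_l$ and $\varphi=\chi^2\,\mathbb E[e_l^Th_g\mid\theta]$, and sum over $l$ and $g$. Since $h_g$ is linear in $M$, the product rule together with (10), (11), (13) and (14) gives
$$\omega=\mathbb E[\chi^2\operatorname{tr}(B_{g^*}M)]+\sum_g\mathbb E\Big[\chi h_g^T\Big(\chi\,\frac{(\operatorname{tr}B_g-\mathbb E\operatorname{tr}B_g)a_g-B_ga_g}{4m}+2D_g\chi+\chi\,\mathbb E[s_g\mid\mathcal F]\Big)\Big],$$
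where $D_g\chi=(D_{g,e_l}\chi)_{l\le m}$. We replaced $s_g$ by its conditional expectation because $h_g$ is $\mathcal F$-measurable.

The first expectation is at most $2k$. Inside the parentheses, the first vector has $L^2$ norm $O(1)$, and $\|D_g\chi\|=O(\Gamma/\sqrt m)\lesssim1$. Put
$$\mathcal I=\max_g\mathbb E\big[\chi^2\|\mathbb E[s_g\mid\mathcal F]\|^2\big].$$
By (12) and Cauchy–Schwarz, $\omega\le2k+e^{O(\tau)}\sqrt\omega\,(1+\sqrt{\mathcal I})$. Therefore
$$\omega\lesssim k+\mathcal I.\tag{15}$$

### A.4 Bounding $\mathcal I$

Fix players $i<j$ and write $a=a_{g(j)}$. We show that
$$\mathbb E\big[\chi^2\|\mu_i\mu_j^Ta\|^2\big]=O\big(n^2(\omega_{p-1}+k)\big).\tag{16}$$
By (8) and (10), this gives $\mathcal I\lesssim\omega_{p-1}+k$. Then (15) proves Lemma 4.

Let $F_j$ be the consistency set of the messages of player $j$ in rounds $1,\dots,p-1$. Let $\Pi_j$ be the projector that Lemma 5(b) in Appendix B assigns to $F_j$. For $p=1$, take $\Pi_j=0$, which satisfies the bound of that lemma because $F_j$ is the whole space.

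We can view the protocol as running on the level-$(p-1)$ input $X'$, with each block of $Z$ part of its owner's private randomness. Player $j$ can then compute $F_j$, and hence $\Pi_j$, at its turn in round $p-1$. Thus
$$\mathbb E\big[\chi^2\|\Pi_ja\|^2\big]\le\omega_{p-1}.\tag{17}$$

If $j>j^*$, let $\mathcal G=\mathcal F$. If $j\le j^*$, let $\mathcal G\subseteq\mathcal F$ be generated by $\theta$, $X'$, the private randomness of the original protocol, and the messages before the turn of $j$ in round $p$. In both cases, $Z_j$ has law $\gamma(\cdot\mid F_j)$ given $\mathcal G$.

Let $E$ be any $\mathcal G$-measurable projector on $\mathbb R^n$ of rank at most $k$. Split $a=\Pi_ja+(I-\Pi_j)a$. Jensen's inequality, Lemma 5(b), (7) and (17) give
$$\begin{aligned}\mathbb E\big[\chi^2\|E\mu_j^Ta\|^2\big]&\le\mathbb E\big[\chi^2\|EZ_j^Ta\|^2\big]\\&\le2\,\mathbb E\big[\chi^2\|Z_j\|^2\|\Pi_ja\|^2\big]+2\cdot25m\cdot6k\\&=O\big(n(\omega_{p-1}+k)\big).\end{aligned}\tag{18}$$
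In the last step, the event $\|Z_j\|>3\sqrt n$ contributes $O(1)$ by Gaussian concentration.

By conditional Jensen, the moments of $\|\mu_i\|$ and of $(\|\mu_i\|-3\sqrt n)_+$ are bounded by the corresponding moments for $Z_i$. The same holds for $j$. So the event $\max(\|\mu_i\|,\|\mu_j\|)>4\sqrt n$ has probability $e^{-\Omega(n)}$ and contributes $O(1)$ to (16). On its complement we distinguish two cases.

*Case $j>j^*$.* Let $E$ project onto the span of $\mu_j^Ta$. Then $\|\mu_i\mu_j^Ta\|^2\le16n\|E\mu_j^Ta\|^2$, and (18) gives (16).

*Case $j\le j^*$.* Player $i$ speaks before $j$ in round $p$, and $i\neq j^*$. Hence $\mu_i$ is $\mathcal G$-measurable. This is where the order of the stream is used. By Lemma 5(a) and (7), $\mathbb E[\|\mu_i\|_F^2\mid\theta]\le2k^2$.

Let $E$ project onto the top $k$ right singular vectors of $\mu_i$. The other squared singular values are at most $\|\mu_i\|_F^2/k$, so
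$$\|\mu_i\mu_j^Ta\|^2\le16n\,\|E\mu_j^Ta\|^2+\frac{\|\mu_i\|_F^2}k\cdot16n\cdot25m.$$
Multiplying by $\chi^2$, taking expectations and using (18) gives (16). This proves Lemma 4. ∎

### A.5 From protocols to streams

Fix the seed of a $q$-pass $S$-bit algorithm. The players simulate it in $q$ rounds by posting its state, after which they all know its normalized output $\hat u$. In round $q+1$, let player $j$ compute the projector $M_j$ onto the span of $X_j\hat u$. By Lemma 4,
$$\mathbb E\Big[\chi^2\sum_j\|M_ja_{g(j)}\|^2\Big]\le N\omega_{q+1}\le e^{O(q\tau)}k\le e^{O(c_1L)-L/2}\,m\le e^{-L/4}m,$$
provided $c_1$ is small enough.

Write $G=G_{51}$ and $X=G^{1/2}\tilde Z$, with $\tilde Z$ standard Gaussian. Let $u$ be a top unit eigenvector of $G$. By Markov's inequality and Gaussian concentration, the following all hold except with probability $e^{-L/4}+O(K^2)e^{-\Omega(m)}$:

- $\chi=1$, and $\|a_g\|^2\ge m/2$ for every $g$;
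- $\|\tilde Z\|\le3\sqrt n$ and $\|\tilde Z^Tu\|^2\ge n/2$;
- $\sum_j\|M_ja_{g(j)}\|^2\le m$.

On this event, (6) gives $\lambda_1(A)\ge\lambda_1(G)\,n/2\ge K\ell n/8$.

Let $\Pi$ be the block-diagonal projector whose $j$th block projects onto $a_{g(j)}$. By (5), $(I-\Pi)G(I-\Pi)\preceq72I$, so $\|(I-\Pi)X\|^2=O(n)$. The diagonal blocks of $G$ are $51I$, so $\|X_j\|^2=O(n)$. Hence
$$\hat u^TA\hat u=\|(I-\Pi)X\hat u\|^2+\sum_j\frac{\|X_j\hat u\|^2\,\|M_ja_{g(j)}\|^2}{\|a_{g(j)}\|^2}=O(n).$$
We conclude that
$$R(\hat u)=O\Big(\frac1{K\ell}\Big)=O\Big(\frac{\ln L}{\tau^2}\Big)=O\Big(\frac{q^2\ln L}{L^2}\Big).$$
Averaging over the seed proves Theorem 2. ∎

For Remark 2, (5) gives $\lambda_2(G)=O(\ell)$. On the same event, $\lambda_2(A)\le\lambda_2(G)\|\tilde Z\|^2=O(\ell n)$, so $\lambda_1/\lambda_2=\Omega(K)$.

## B Concentration inequalities

We used three standard facts:

- An $m\times n$ standard Gaussian matrix has norm above $\sqrt m+\sqrt n+t$ with probability at most $e^{-t^2/2}$.
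- A chi-square variable with $m$ degrees of freedom lies in $[m/2,2m]$ with probability $1-e^{-\Omega(m)}$.
- A $1$-Lipschitz function of standard Gaussian variables has variance at most $1$.

The next lemma controls a Gaussian matrix conditioned on a set.

**Lemma 5.** *Let $\gamma$ be the standard Gaussian law on $\mathbb R^{m\times n}$, and let $k\le m\le n$. Let $Z$ have law $\gamma(\cdot\mid F)$, where $\gamma(F)=e^{-h}>0$.*

*(a) $\|\mathbb EZ\|_F^2\le2h$.*

*(b) There is a rank-$k$ projector $\Pi$ on $\mathbb R^m$, depending only on $F$, such that*
$$\mathbb E\|EZ^Tx\|^2\le(2k+4h/k)\,\|x\|^2$$
*for every $x\in\ker\Pi$ and every projector $E$ on $\mathbb R^n$ of rank at most $k$.*

*Proof.* Jensen's inequality gives $\mathbb E\varphi(Z)\le h+\ln\int e^\varphi\,d\gamma$. For (a), take $\varphi(Z)=\langle\mathbb EZ,Z\rangle$.

For (b), choose pairs $(x_l,E_l)$ for $l=1,\dots,k$ in turn. Each pair maximizes $\mathbb E\|E_lZ^Tx_l\|^2$ over rank-$k$ projectors $E_l$ and unit vectors $x_l$ orthogonal to the earlier ones. Break ties by a fixed measurable rule. Let $\Pi$ project onto the span of the $x_l$.

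Under $\gamma$, the sum $\Sigma=\sum_l\|E_lZ^Tx_l\|^2$ is chi-square with $k^2$ degrees of freedom. Taking $\varphi=\Sigma/4$ gives $\mathbb E\Sigma\le4h+2k^2\ln2$. A unit vector $x\in\ker\Pi$ was a candidate at every step, so $\mathbb E\|EZ^Tx\|^2\le\mathbb E\Sigma/k$. ∎

## C Finite precision

**Lower bound.** The players may round their entries to multiples of $1/n$ before passing them to the algorithm. This changes $X$ by at most $1$ in norm, so the estimates of $\hat u^TA\hat u$ and $\lambda_1$ in A.5 change only by constant factors. On the event of A.5, the rounded entries have $O(\ln n)$ bits.

**Upper bound.** Corollary 2 needs only $b=q=1$ and $r=\lfloor\ln(3n)\rfloor$. Add one rule to Algorithm 1: if $|z|\,\|H\|\ge1$, the probe fires without being updated and records the top eigenpair of $H$. Its value is at least $\operatorname{Re}(1/z)$, so the proof of Theorem 1 still applies. Every factor that is applied now has norm at most $e$, and every stored iterate has norm $O(1)$.

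Suppose the initial vector and each update are computed with error at most $\eta$, including the error from truncating $z$. Both identities in (1) then hold up to $O(T\eta)$. So a recorded vector is within $O(T\eta)$ of one certified with value $(1-O(T\eta))\rho$, and the ratio drops by $O(T\eta)$.

In the argument for (4), stop the run at the first item where $\|\Phi(z)\|>e^\Lambda$, and apply Lemma 1 to that product. Every product of consecutive factors in the stopped run has norm at most $e^{\Lambda+1}=O(n)$. The accumulated error is therefore $O(nT\eta)$, which the factor $2$ in (4) absorbs.

Thus $\eta=(nT)^{-O(1)}$ suffices, and each number takes $O(\ln(nT))$ bits. For streams of polynomial length, the total is $O(n\ln^2n\,\ln\ln n)$ bits. This completes the proof of Corollary 2. ∎
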